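# RECOVERING GLOBAL CONDITIONAL INDEPENDENCE IN RANDOMLY ATTACHED GENE MODULES WITH RANDOM CONTROL GENES

Claude

*Autonomous unpublished manuscript*

A Gaussian graphical model fitted to a panel of marker genes cannot tell a direct edge from a path through an omitted gene. We show that adding randomly drawn *control genes* can resolve this ambiguity. We assume a well-conditioned Gaussian network in which the markers lie in a module of bounded size, whose edges to the other $N$ genes end at uniformly random genes. Each hidden gene of the module must have such an edge and be correlated with the markers. Whatever the outside network, our procedure with high probability either abstains or finds the direction in which every hidden module gene loads on the markers. Under either of two structural conditions, which permit full-rank confounding, these directions decide conditional independence given the whole transcriptome. When the outside network is sparse and satisfies a balance condition, which we verify for transitive, lattice-like and random modular networks, a number of controls that does not grow with $N$ suffices, given enough cells. The required number of cells is optimal up to a logarithmic factor. At a second, larger sample size, and under further conditions, the entire module is recovered. The guarantees extend to zero-inflated mixtures with bounded parameters and one marker whose mean differs between cell types.

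*Key words and phrases.* Control genes, exchangeability, Gaussian graphical models, hidden variables, sample complexity.

## 1. Introduction

Two genes can be coexpressed because they interact directly or because both interact with a third. Gaussian graphical models separate these cases by conditioning on the remaining genes. In practice only a panel of genes enters the analysis. Wu and Luo (2022), who estimate cell-type-specific networks from zero-inflated single-cell data, analyze panels of 34 and 40 markers and advise using at most 400 genes.

They therefore distinguish *local* conditional independence, given the panel, from *global* conditional independence, given the transcriptome. If $\Omega^*$ is the precision matrix of all genes and the first block indexes the panel, the local precision matrix is

$$\Omega=\Omega^*_{11}-\Omega^*_{12}(\Omega^*_{22})^{-1}\Omega^*_{21}.\tag{1}$$

Their method estimates $\Omega$, whereas direct interactions are encoded in $\Omega^*_{11}$. More cells cannot close this gap. Two markers joined by an edge can have exactly the same distribution as two markers joined through a hidden gene.

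The standard remedy assumes that the correction in (1) has low rank and is spread over many markers (Chandrasekaran, Parrilo and Willsky (2012), Meng, Eriksson and Hero (2014)). Peng and Shen (2026) study a robust version. This approach excludes a hidden gene acting on just two markers, and it excludes a correction of full rank.

A second line of work reconstructs the entire hidden graph. It covers trees (Choi et al. (2011)) and graphs whose cycles are long compared with the distance from hidden to observed nodes (Anandkumar and Valluvan (2013)). For sparse random graphs, Anandkumar, Hassidim and Kelner (2013) use path lengths between polynomially many nodes and show that roughly $\sqrt N$ nodes are necessary. Other methods need other data, such as time series (Santos, Matta and Sayed (2020)) or local graphs from several panels (Keret, Taeb and Shojaie (2026)).

A third line uses auxiliary variables that are assumed to be negative controls, proxies or pure indicators of the hidden factors (Gagnon-Bartsch and Speed (2012), Miao, Geng and Tchetgen Tchetgen (2018), Silva et al. (2006), Bing et al. (2020)). Chen, Minorics and Janzing (2022) use random subsets of background variables to detect confounding in regression. We know of no result that decides global conditional independence in the presence of hidden mediators by adding a bounded number of genes chosen without any knowledge of the network.

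We prove such a result for a well-conditioned Gaussian network in which the markers belong to a bounded module attached to the remaining genes at random. The mechanism is that covariances in a sparse network are heavy tailed. A random gene that is unusually correlated with the markers therefore almost always reaches the module through a single gene, and acts as a proxy for that gene. There are four contributions.

1. We give a procedure that finds these proxies and checks whether it could have missed one. It may abstain, but its error guarantee holds for every well-conditioned outside network (Theorem 2.1).
2. Under either of two conditions on the module, the proxies determine the global edges, with no restriction on the rank in (1) (Theorem 2.2).
3. For sparse, balanced outside networks, we determine the required numbers of controls and cells up to a logarithm. We also find a second threshold, above which the whole module is recovered under additional conditions (Theorems 3.2–3.4).
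4. We extend the guarantees to the unlabeled, zero-inflated data of Wu and Luo's model, under boundedness and separation conditions (Proposition 5.1).

All proofs are in the Supplementary Material that follows the discussion.

## 2. Method

### 2.1. *Modeling the hidden transcriptome*

We first consider one cell type. The expression vector $\theta$ is Gaussian with precision matrix $\Omega^*$ and covariance matrix $\Sigma$. The genes are divided into a *module* $U$ and a *background* $B$ of size $N$. The module consists of a set $S$ of $s$ observed markers and an unknown set $H$ of hidden genes.

Write $\Omega=\Sigma_{SS}^{-1}$ and $\Gamma=(\Omega^*_{BB})^{-1}$. The *loading* of $u\in U$ is $\sigma_u=\Sigma_{Su}\in\mathbb R^s$, and its *direction* is the line that it spans. The distance between two directions is the sine of their angle.

An edge between the module and the background is a *link*. For known constants $k$ and $M\ge2$, we assume the following.

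**(A1)** There are between $1$ and $k$ links, and $\Omega^*_{UB}=-\sum_l\beta_l\,e_{u_l}e_{w_l}^\top$. Given $\Omega^*_{BB}$, the ends $w_l$ are independent and uniform on $B$.

**(A2)** The eigenvalues of $\Omega^*$ and the numbers $|\beta_l|$ lie in $[1/M,M]$.

**(A3)** Every $h\in H$ has at least one link and satisfies $\|\sigma_h\|\ge1/M$.

Both the module and the background may contain cliques and short cycles. The background may be fixed or random, and $\Omega^*_{UU}$ and the $\beta_l$ may depend on the ends. Some version of (A3) is unavoidable, since a hidden gene adjacent only to two markers is indistinguishable from an edge between them.

Given $\theta_U$, the centered background has mean $\Gamma\sum_l\beta_le_{w_l}\theta_{u_l}$ and covariance $\Gamma$. Hence, for $x,y\in B$,

$$\Sigma_{Sx}=\sum_l\beta_l\Gamma_{xw_l}\sigma_{u_l},\qquad 
\Sigma_{xy}=\Gamma_{xy}+\sum_{l,l'}\beta_l\beta_{l'}\Gamma_{xw_l}\Gamma_{yw_{l'}}\Sigma_{u_lu_{l'}}.\tag{2}$$

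We look for genes $x$ for which one term dominates the first sum.

### 2.2. *The control-gene procedure*

*Controls* are drawn uniformly from $B$, independently of each other and of the network. The input is any matrix $\widehat\Sigma$ that approximates $\Sigma$ on the markers and controls with entrywise error at most a known $\zeta>0$. For $n$ cells and a panel of $p$ genes, $\zeta$ can be taken of order $\sqrt{\log p/n}$; see Section 5.

Fix an accuracy $\varepsilon\in(0,1)$, a level $\delta\in(0,1)$ and an integer $m\ge1$. Put $C_0=(k+s)^2M^3$, $L=8C_0/\varepsilon$ and $L_1=8M^2L$.

1. Draw three groups of controls: $m$ *probes*, $m_2=\lceil2k/\delta\rceil$ *sentinels* and $m_1=\lceil2(k+m_2)\sqrt{m/\delta}\,\rceil$ *references*.
2. For each probe $x$, compute $\widehat q_x=\max\{\zeta,\max_y|\widehat\Sigma_{xy}|\}$, where $y$ ranges over the references.
3. Abstain unless every sentinel $z$ has a probe $x$ with $|\widehat\Sigma_{xz}|>5L_1\widehat q_x$.
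4. Report the direction of $\widehat\Sigma_{Sx}$ for each probe with $\|\widehat\Sigma_{Sx}\|>L\widehat q_x$.

The references and sentinels are exchangeable with the unobserved link ends. It is therefore unlikely that two link ends both exceed all references at the same probe. It is also unlikely that the probes detect every sentinel and yet miss a link end.

**THEOREM 2.1 (Validity for every background).** *Assume* (A1)–(A3). *With probability at least $1-\delta-C\sqrt m/N$, for every admissible input $\widehat\Sigma$, the procedure either abstains or has both of the following properties:*

*(a) every reported direction is within $\varepsilon$ of the direction of a module gene;*

*(b) the direction of every gene in $H$ is within $\varepsilon$ of a reported direction.*

*The constant $C$ is bounded by a polynomial in $k,s,M,1/\varepsilon$ and $1/\delta$.*

### 2.3. *From directions to global conditional independence*

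Let $b_u=\Omega\sigma_u$ be the coefficient vector in the regression of gene $u$ on the markers. A *hidden path* between two markers is a path of at least two edges whose interior lies in $H$. For distinct markers $i,j$, consider two conditions.

**(I)** Either no hidden path joins $i$ and $j$, or $\Omega^*_{ij}=0$ and some $h\in H$ has $|b_h(i)|,|b_h(j)|\ge1/M$.

**(II)** For a known $d$, marker $i$ has fewer than $d$ neighbors in $U$, and $\|\sum_{u\in U}\alpha_u\sigma_u\|\ge\|\alpha\|/M$ whenever $\alpha$ has at most $2d$ nonzero entries.

Condition (I) says that the pair is not joined both directly and through hidden genes, and that hidden paths do not cancel. It covers the basic choice between an edge and a hidden mediator. Under (I), estimate $\Omega^*_{ij}$ by zero if, for some reported unit vector $v$, coordinates $i$ and $j$ of $\widehat\Sigma_{SS}^{-1}v$ both exceed $1/(2M^2)$ in absolute value. Otherwise use the local estimate $(\widehat\Sigma_{SS}^{-1})_{ij}$.

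Condition (II) allows every pair to be confounded. Under (II), cluster the reported directions together with those of the columns of $\widehat\Sigma_{SS}$. Form a dictionary from these columns and one unit vector from each cluster that contains no column. Fit $e_i$ by least squares using at most $d$ dictionary elements, and estimate $\Omega^*_{ij}$ by the coefficient of column $j$.

**THEOREM 2.2 (Global edges).** *Assume* (A1)–(A3) *and either* (I) *or* (II). *There are $\varepsilon_0,C'>0$, depending only on $k,s,M$, with the following property. If $\zeta\le\varepsilon\le\varepsilon_0$, then with probability at least $1-\delta-C\sqrt m/N$ either the procedure abstains or the corresponding estimate satisfies*
$$|\widehat\Omega^*_{ij}-\Omega^*_{ij}|\le C'\varepsilon .$$
*This holds simultaneously for all pairs satisfying the condition, with $C$ as in Theorem 2.1.*

Thresholding therefore gives the global graph on these pairs, and its signs, when the nonzero entries exceed $2C'\varepsilon$ in absolute value.

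As an example for (II), give each of $s\ge2d$ markers its own hidden neighbor and at most $d-2$ marker neighbors, and let $H$ be a clique. Any $2d$ module genes are joined to $S$ by disjoint paths. By Sullivant, Talaska and Draisma (2010), their loadings in the isolated module are independent for generic weights. Thus (II) holds for weak links and large $M$, although the correction in (1) is dense and has full rank.

### 2.4. *Connection to earlier ideas*

A reported probe is approximately a pure indicator of one module gene. Silva et al. (2006) and Bing et al. (2020) assume that such indicators exist, whereas here they arise from the network. Ding, Ishwar and Saligrama (2015) observed a related phenomenon in random topic models. Reading loadings from the directions of extreme vectors is familiar in multivariate extremes (Janßen and Wan (2020)). Our rank arguments are those of conformal prediction (Vovk, Gammerman and Shafer (2005)), and (II) is a stable form of the uniqueness condition of Donoho and Elad (2003).

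## 3. The numbers of controls and cells

### 3.1. *When the procedure does not abstain*

We now consider a sequence of networks with $k,s,M$ fixed and $N\to\infty$. Define

$$F_w(q)=\frac1N\,\#\{x\in B:|\Gamma_{wx}|\ge q\},\qquad F(q)=\mathbb E\,F_w(q),$$

where the expectation is over a uniform gene $w$ and over the background, if it is random. Thus $mF(\zeta)$ is the expected number of probes whose covariance with a random gene, given the module, reaches the noise level. The backgrounds are *sparse* if every row of $\Omega^*_{BB}$ has at most $D$ nonzero entries, for a constant $D$.

**LEMMA 3.1 (Heavy tails).** *For a sparse background satisfying* (A2), *every $w\in B$ and every $0<q\le1/M$,*
$$\frac1N\sum_x\min(\Gamma_{wx}^2,q^2)\le C_1q^2F_w(q),\qquad C_1=1+D^2M^4 .$$
*In particular, $F_w(q/t)\le C_1t^2F_w(q)$ for $t\ge1$.*

Raising a threshold by a constant factor therefore retains a constant fraction of the genes that exceed it.

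We also need the large covariances not to be concentrated on a few genes. Call the backgrounds *balanced* if, along every sequence with $F(q)\to0$ and $NF(q)\to\infty$, the ratio $F_w(q)/F(q)$ has bounded second moment and is bounded away from zero in probability.

**THEOREM 3.2 (Power).** *Assume* (A1)–(A3) *and let the backgrounds be sparse and balanced. For every $\varepsilon,\delta$ there is $m_0$, independent of $N$, such that the procedure abstains with probability at most $\delta$ whenever $N\ge m_0m$ and*
$$mF(\zeta)\ge m_0 .$$

In particular, a bounded number of controls suffices once there are enough cells to keep $F(\zeta)$ bounded away from zero.

### 3.2. *Recovering the whole module*

With more cells, the covariances between proxies become informative, and conditions (I) and (II) can be dropped. The argument adapts the two-indicator rule of factor analysis (Bollen (1989)).

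**THEOREM 3.3 (The whole module).** *Assume* (A1)–(A3), *let the backgrounds be sparse and balanced, and let $m=o(N)$. Suppose that every gene in $H$ has at least two links, and that the directions of distinct module genes are at least $1/M$ apart. Suppose also that some sequence $\tau\ge\sqrt\zeta$ satisfies*
$$mF(\tau)\to\infty,\qquad F(\tau^2)\to0 .$$
*Then an estimator based on the markers and $m$ controls, tuned using $\tau$ and $F$, consistently recovers $|H|$ and all off-diagonal entries of $\Omega^*_{UU}$, up to the order and scale of the hidden genes. In particular, it consistently estimates $\Omega^*_{ij}$ for all distinct markers.*

### 3.3. *Lower bounds*

The next result needs no balance condition, and it allows the test to know the background.

**THEOREM 3.4.** *Take any sparse backgrounds with eigenvalues bounded above and away from zero, and let $M$ be large enough. The data are $n\to\infty$ complete observations of two markers and $m\to\infty$ controls.*

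*(a) If $mF(n^{-1/2})=O(1)$, there are two sequences of networks with these backgrounds, satisfying* (A1)–(A3) *with $k=6$ and* (I), *one with $\Omega^*_{12}=0$ and one with $|\Omega^*_{12}|\ge1/20$, for which the sum of the error probabilities of every test is bounded away from zero.*

*(b) If $mF(n^{-1/4})=O(1)$, the same holds with* (I) *replaced by the two conditions on the module in Theorem 3.3.*

*If $O(1)$ is replaced by $o(1)$, the smallest possible sum tends to one.*

Since $\zeta$ has order $\sqrt{\log m/n}$, the requirements on the number of cells in Theorems 3.2 and 3.3 are optimal up to a factor $\log m$.

## 4. Examples of balanced backgrounds

The main simulations of Wu and Luo (2022) use networks made of dense, circular and star-shaped blocks. Joining blocks at random gives the following model.

Partition $B$ into blocks of at most $D_0$ genes. Each block has an arbitrary correlation matrix $R$ whose eigenvalues and absolute entries are at least $1/D_0$. It also has between $3$ and $D_0$ *ports*, each located at one of its genes. Match the $P$ ports uniformly at random, and call a matched pair a *bridge*.

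Give each bridge a number $\rho$. The signs are arbitrary, and the magnitudes are independent and identically distributed in $[\rho_0,\rho_1]$, where $\rho_0>0$ and $(D_0-1)\rho_1<1$. The *random modular background* has as its precision matrix the sum of the quadratic forms

$$R^{-1}\ \text{ for each block},\qquad \begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}^{-1}-I_2\ \text{ for each bridge}.$$

On a tree of blocks, this rule gives exactly the prescribed correlations. Blocks of one gene give random graphs with prescribed degrees. Define $\kappa=\kappa_N\in(0,1)$ by

$$\mathbb E|\rho|^\kappa\cdot\frac1P\sum_{o\ne o'}|R(o,o')|^\kappa=1,\tag{3}$$

where the sum runs over ordered pairs of distinct ports in a common block.

**PROPOSITION 4.1.** *The following sparse, well-conditioned backgrounds are balanced:*

*(a) those whose precision matrix is invariant under a transitive group of permutations;*

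*(b) those with arbitrary positive partial correlations bounded away from zero on the edges, if every graph ball of radius $2t$ is at most a constant times as large as every ball of radius $t\ge1$;*

*(c) random modular backgrounds, after an event of vanishing probability is discarded.*

*In case (c), $F(q)\asymp q^{-\kappa}/N$ whenever $q\to0$ and $q^{-\kappa}=o(N)$.*

For random modular backgrounds with $m\to\infty$ and $m=o(N)$, the results take the following form.

| Target | Impossible if | Possible if |
|---|---|---|
| Global edges under (I) | $n=O((N/m)^{2/\kappa})$ | $n\gg(N/m)^{2/\kappa}\log m$ |
| Modules as in Theorem 3.3 | $n=O((N/m)^{4/\kappa})$ | $n\gg(N/m)^{4/\kappa}\log m$ and $m\gg\sqrt N$ |

The upper bound in the first row also holds under (II), and there $m$ may grow arbitrarily slowly.

## 5. Application to heterogeneous, zero-inflated data

In the model of Wu and Luo (2022), a cell has an unobserved type $c\in\{1,\dots,K\}$ with probability $\pi_c$, and then $\theta\sim\mathrm N(\mu_c,\Sigma_c)$. Independently over genes, the recorded value is zero with probability $\Phi(\lambda_{g0}+\lambda_{g1}\theta_g)$, where $\lambda_{g1}<0$, and is $e^{\theta_g}$ otherwise.

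Their Theorem 2.1 states that, when the Gaussian components are distinct, the law of the data determines all parameters up to a permutation of the types. We need a quantitative version.

**PROPOSITION 5.1.** *Let $K$ be known. Suppose that $\pi_c\ge1/M$, that $|\mu_{cg}|,|\lambda_{g0}|\le M$, and that $-\lambda_{g1}$ and the eigenvalues of $\Sigma_c$ lie in $[1/M,M]$. Suppose also that the $K$ means of one known marker differ pairwise by at least $1/M$. From $n$ cells and a panel of $p\ge2$ genes containing that marker, all $K$ panel covariance matrices can be estimated, with probability at least $1-\delta$, to entrywise accuracy*
$$\zeta=C(K,M)\sqrt{\log(p/\delta)/n}.$$

Theorems 2.1, 2.2, 3.2 and 3.3 thus apply to each cell type whose network satisfies their hypotheses. In this setting, dropout and unknown labels change the required number of cells by a constant factor only.

## 6. Discussion

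We have shown that weak correlations with randomly chosen genes carry information about hidden confounding that the markers alone do not contain. This suggests reserving part of a gene panel for random controls.

The main assumption is (A1). The sentinels protect against an unfavorable background, but not against links that prefer atypical genes. If the joint density of the link ends is at most $\Upsilon$ times the uniform density, the error probabilities in Theorems 2.1 and 2.2 grow by at most a factor $\Upsilon$.

Our constants are conservative, and we have not studied numerical performance. The number of cells grows with $N/m$, as Theorem 3.4 shows it must. We do not recover the diagonal of $\Omega^*_{11}$, and we do not know whether the condition $F(\tau^2)\to0$ in Theorem 3.3 is necessary.

## SUPPLEMENTARY MATERIAL

Throughout, $a_x=\max_l|\Gamma_{xw_l}|$. By (A2), the eigenvalues of $\Gamma$, of $\Sigma$ and of their principal submatrices lie in $[1/M,M]$. In particular, $1/M\le\|\sigma_u\|\le M$ for all $u\in U$, and

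$$F_w(q)\le M^2/(Nq^2).\tag{4}$$

### S1. Proof of Theorem 2.1

For a probe $x$, put $q_x=\max\{\zeta,\max_y|\Gamma_{xy}|\}$, with $y$ ranging over the references. Call the link ends and sentinels *targets*, counting repeated draws separately. Given the background and the probes, the targets and references are independent and uniform. Call a gene $v$ *exposed* if some probe has $|\Gamma_{xv}|>L_1q_x$. We use four events.

*Event $E_1$: no probe $x$ has two targets $v$ with $|\Gamma_{xv}|>q_x$.* Two given targets both strictly exceed all references with probability at most $2/\{(m_1+1)(m_1+2)\}$. Hence $\mathbb P(E_1^c)\le m(k+m_2)^2/m_1^2\le\delta/4$.

*Event $E_2$: every reference and sentinel $y$ has $a_y\le1/(C_0L_1)$.* By (4), $\mathbb P(E_2^c)\le(m_1+m_2)kM^2(C_0L_1)^2/N\le C\sqrt m/N$.

*Event $E_3$: no probe $x$ and sentinel $z$ satisfy both*

$$a_x>\max\{|\Gamma_{xz}|,\max_y|\Gamma_{xy}|\}\quad\text{and}\quad|\Sigma_{xz}|>\max_y|\Sigma_{xy}|.$$

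The first inequality has probability at most $k/(m_1+2)$ and is symmetric in $z$ and the references. Condition on the whole network, on $x$ and on this inequality. The second inequality then has probability at most $1/(m_1+1)$. Thus $\mathbb P(E_3^c)\le mm_2k/m_1^2\le\delta/4$.

*Event $E_4$: if all sentinels are exposed, then so are all link ends.* Given the background, probes and references, let $f$ be the fraction of exposed genes. The conditional failure probability is at most $kf^{m_2}(1-f)\le k/(m_2+1)\le\delta/2$.

Assume all four events. By (2) and $E_2$, every probe $x$ and every reference or sentinel $y$ satisfy $|\widehat\Sigma_{xy}-\Gamma_{xy}|\le\zeta+a_x/L_1$. Consequently,

$$\widehat q_x\le2q_x+a_x/L_1,\qquad q_x\le2\widehat q_x+a_x/L_1.\tag{5}$$

Let $l$ attain the maximum defining $a_x$. Put $v=\widehat\Sigma_{Sx}$ and $v_0=\beta_l\Gamma_{xw_l}\sigma_{u_l}$. By (2) and $E_1$,

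$$\|v-v_0\|\le kM^2q_x+\sqrt s\,\zeta\le C_0q_x,\qquad\|v_0\|\ge a_x/M^2.\tag{6}$$

*Proof of (a).* If $x$ is reported, (5) and (6) give

$$\|v-v_0\|\le\frac{2C_0}{L}\|v\|+\frac{C_0M^2}{L_1}\|v_0\|=\frac\varepsilon4\|v\|+\frac\varepsilon{64}\|v_0\|.$$

Since $\|v_0\|\le\|v\|+\|v-v_0\|$, we obtain $\|v-v_0\|\le\varepsilon\|v\|$, which proves (a).

*Proof of (b).* Suppose that sentinel $z$ passes Step 3 at probe $x$. Then $|\Sigma_{xz}|>\widehat q_x+\zeta\ge\max_y|\Sigma_{xy}|$. If $a_x>q_x$, then $E_1$ gives $|\Gamma_{xz}|\le q_x<a_x$, contradicting $E_3$. So $a_x\le q_x$, and (5) gives $q_x\le3\widehat q_x$. Therefore

$$|\Gamma_{xz}|>5L_1q_x/3-2q_x>L_1q_x .$$

If the procedure does not abstain, all sentinels are thus exposed, and by $E_4$ so are all link ends.

Let $x$ expose $w_l$. By $E_1$, this link attains $a_x$, and $a_x>L_1q_x$. Now (6) gives $\|v\|\ge a_x/(2M^2)$, while (5) gives $L\widehat q_x\le3a_x/(8M^2)$. Hence $x$ is reported, and its direction is within $\varepsilon$ of that of $u_l$. Every hidden gene has a link, so (b) follows. ∎

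### S2. Proof of Theorem 2.2

Constants in this section depend only on $k,s,M$. Note that $|H|\le k$. By (4), with probability at least $1-k^2M^2/(N\varepsilon^2)$ we have $|\Gamma_{w_lw_{l'}}|\le\varepsilon$ for all $l\ne l'$. Assume this and the conclusions (a) and (b) of Theorem 2.1.

The marginal precision matrix of the module is

$$A=\Sigma_{UU}^{-1}=\Omega^*_{UU}-\sum_{l,l'}\beta_l\beta_{l'}\Gamma_{w_lw_{l'}}e_{u_l}e_{u_{l'}}^\top .\tag{7}$$

Let $A^0$ have the diagonal of $A$ and the off-diagonal entries of $\Omega^*_{UU}$. Then $A^0=A+O(\varepsilon)$.

*Case (I).* The $b_h$ are the rows of $-A_{HH}^{-1}A_{HS}$, and $\Omega=A_{SS}-A_{SH}A_{HH}^{-1}A_{HS}$. Replacing $A$ by $A^0$ changes both by $O(\varepsilon)$. Each reported unit vector $v$ satisfies $\widehat\Sigma_{SS}^{-1}v=\pm b_u/\|\sigma_u\|+O(\varepsilon)$ for some $u\in U$, and every $u\in H$ occurs.

Suppose that no hidden path joins $i$ and $j$. The matrix $A^0_{HH}$ is block diagonal over the components of the graph on $H$, and no component is adjacent to both markers. Hence $\Omega_{ij}=\Omega^*_{ij}+O(\varepsilon)$, and $\min(|b_h(i)|,|b_h(j)|)=O(\varepsilon)$ for all $h\in H$. For a marker $u$, we have $b_u=e_u$. The rule therefore returns the local estimate, whose error is $O(\varepsilon)$.

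In the other alternative of (I), some reported vector yields two coordinates of absolute value at least $M^{-2}-O(\varepsilon)$. The rule then correctly returns zero.

*Case (II).* The directions of distinct module genes are at least $M^{-2}$ apart. For small $\varepsilon$, clustering at distance $1/(2M^2)$ therefore gives one cluster per gene. Up to errors $O(\varepsilon)$, the dictionary consists of $\sigma_j$ for $j\in S$ and $\pm\sigma_h/\|\sigma_h\|$ for $h\in H$. It satisfies the inequality in (II) with another positive constant.

The identity $\Sigma_{UU}A=I$ gives

$$e_i=\sum_{u\in U}A_{ui}\sigma_u=\sum_{u\in U}A^0_{ui}\sigma_u+O(\varepsilon).$$

The last sum has at most $d$ nonzero terms, so the best fit also has residual $O(\varepsilon)$. The two coefficient vectors differ in at most $2d$ places, and hence by $O(\varepsilon)$. The coefficient of $\sigma_j$ is $A^0_{ji}=\Omega^*_{ij}$. ∎

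### S3. Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Let $g=\Gamma e_w$ and $T=\{x:|g_x|\ge q\}$. Since $\Gamma_{ww}\ge1/M$, the set $T$ contains $w$. Put $g'=g1_{T^c}$. The vector

$$\Omega^*_{BB}\,g'=e_w-\Omega^*_{BB}(g1_T)$$

has at most $D|T|$ nonzero coordinates, as the right side shows. Each is at most $\sqrt D Mq$ in absolute value, as the left side shows. Thus $\|g'\|^2\le M^2\cdot D|T|\cdot DM^2q^2$. Adding $q^2|T|$ proves the first claim, and Markov's inequality gives the second. ∎

*Proof of Theorem 3.2.* It suffices to show that the abstention probability has upper limit at most $\delta/4$ along every sequence with $N/m\to\infty$ and $mF(\zeta)\to\infty$.

Let $\omega=\min\{mF(\zeta),m^{1/5}\}$. Let $q$ be the largest number $2^j\zeta$, $j\ge0$, with $F(q)\ge\omega/m$. By (4), $q\to0$. By Lemma 3.1,

$$F(q)\asymp F(17L_1q)\asymp\omega/m .$$

Fix a sentinel $z$. By balance, $mF_z(17L_1q)\to\infty$ in probability. With probability tending to one, some probe $x$ therefore has $|\Gamma_{xz}|\ge17L_1q$. The probability that any probe has both $|\Gamma_{xz}|\ge q$ and $|\Gamma_{xy}|\ge q$ for some reference $y$ is at most

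$$mm_1\,\mathbb EF_x(q)^2=O(\omega^2/\sqrt m)\to0 .$$

So, with probability tending to one, each of the $m_2$ sentinels has a probe with $|\Gamma_{xz}|\ge17L_1q_x$.

On $E_1\cap E_2$, such a probe has $a_x\le q_x$, and hence $\widehat q_x\le3q_x$. It follows that $|\widehat\Sigma_{xz}|\ge(17L_1-2)q_x>5L_1\widehat q_x$. Finally, $\mathbb P(E_1\cap E_2)\ge1-\delta/4-o(1)$. ∎

### S4. Proof of Theorem 3.3

By (4), $\tau\to0$. By Lemma 3.1, we may multiply $\tau$ by a slowly diverging factor, keeping the hypotheses, so that $\zeta=o(\tau^2)$.

Choose $\omega\to\infty$ with $\omega\le mF(\tau)$ and $\omega^2F(\tau^2)^{1/2}\to0$. Use only $m'=\lceil\omega/F(\tau)\rceil$ controls, and retain those with $\|\widehat\Sigma_{Sx}\|\ge\tau$. For each fixed $\eta>0$, the following statements hold with probability tending to one.

1. *Every link has a control with $|\Gamma_{xw_l}|\ge\tau/\eta$.* This follows from balance and Lemma 3.1.
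2. *No control has $|\Gamma_{xw_l}|\ge\eta\tau$ for two links.* The failure probability is at most $k^2m'\,\mathbb EF_x(\eta\tau)^2=O(\omega F(\tau))=o(1)$.
3. *If $l\ne l'$ and two controls satisfy $|\Gamma_{xw_l}|,|\Gamma_{x'w_{l'}}|\ge\eta\tau$, then $|\Gamma_{xx'}|<\eta\tau^2$.* Given the background, the Cauchy–Schwarz inequality bounds the failure probability by
$$k^2m'^2\Big\{\frac1N\sum_xF_x(\eta\tau)^2\Big\}\Big\{\frac1N\sum_xF_x(\eta\tau^2)\Big\}^{1/2}=O_P\big(\omega^2F(\tau^2)^{1/2}\big).$$

Take $\eta$ small. By (2), a retained control has $a_x\ge c\tau$, with $c>0$ independent of $\eta$. Let $l(x)$ be the link attaining $a_x$. Put $u(x)=u_{l(x)}$ and $c_x=\beta_{l(x)}\Gamma_{xw_{l(x)}}$. The three statements and (2) show that every link occurs as some $l(x)$, and that

$$\frac{\widehat\Sigma_{Sx}}{c_x}=\sigma_{u(x)}+O(\eta),\qquad 
\frac{\widehat\Sigma_{xx'}}{c_xc_{x'}}=\Sigma_{u(x)u(x')}+O(\eta)\quad\text{if }l(x)\ne l(x').\tag{8}$$

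Clustering the directions at distance $1/(2M)$ now groups the retained controls by $u(x)$. Discard the clusters that match a column of $\widehat\Sigma_{SS}$. One cluster remains for each hidden gene.

Rescale the hidden genes so that $\|\sigma_h\|=1$. In each cluster, let $v$ be the normalized vector $\widehat\Sigma_{Sx}$ of one member, and put $\widehat c_x=v^\top\widehat\Sigma_{Sx}$ for all members. With a suitable sign for the hidden gene, $\widehat c_x=c_x(1+O(\eta))$. Thus (8) estimates every entry of $\Sigma_{UU}$ outside $\Sigma_{SS}$, except the hidden variances.

To estimate $\Sigma_{hh}$, consider the splits of its cluster into two nonempty parts. Choose a split and a number $V$ minimizing the maximum of $|\widehat\Sigma_{xx'}/(\widehat c_x\widehat c_{x'})-V|$ over the pairs that the split separates. Since $h$ has at least two links, splitting off the controls of one link attains $O(\eta)$ with $V=\Sigma_{hh}$. Any two splits of a set separate some common pair. Hence the minimizer satisfies $V=\Sigma_{hh}+O(\eta)$.

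The estimator does not depend on $\eta$, so it is consistent for $\Sigma_{UU}$, and its inverse is consistent for $A$. By (4) and (7), the off-diagonal entries of $A$ and $\Omega^*_{UU}$ differ by $O_P(N^{-1/2})$. ∎

### S5. Proof of Theorem 3.4

*The networks.* For the null hypothesis, take $U=\{1,2,h\}$. Let $\Omega^*_{UU}$ have unit diagonal, with $\Omega^*_{1h}=\Omega^*_{2h}=-1/4$ and $\Omega^*_{12}=0$. Give each gene two links of a small fixed weight $\beta$. Uniformly in the link ends, (7) gives $\Omega_{12}=-1/16+O(\beta^2)$ and $b_h=(1/4,1/4)^\top+O(\beta^2)$.

For the alternative in (a), delete $h$ and its links, and replace the marker block by $\Omega+\Omega^*_{SB}\Gamma\Omega^*_{BS}$. This preserves $\Sigma_{SS}$, and the new $(1,2)$ entry is $-1/16+O(\beta^2)$.

For the alternative in (b), add $vv^\top$ to $\Omega^*_{UU}$, where $v=e_h-b_h(1)e_1-b_h(2)e_2$. Since $A=(\Omega\oplus0)+A_{hh}vv^\top$, this changes the law of $\theta_U$ only through the conditional variance of $\theta_h$ given the markers. It therefore preserves $\Sigma_{SU}$. The new $(1,2)$ entry is $1/16+O(\beta^2)$.

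All the required conditions hold for small $\beta$ and large $M$.

*The divergence.* Use the same background, link ends and controls under both hypotheses. Let $Q=\sum_xa_x^2$, summed over the distinct controls. By (2), the squared Frobenius distance between the two panel covariance matrices is $O(Q+Q^2)$ in (a) and $O(Q^2)$ in (b). Their eigenvalues are at least $1/M$. The conditional Kullback–Leibler divergence of the data is therefore $O(n(Q+Q^2))$ in (a) and $O(nQ^2)$ in (b).

Put $q=n^{-1/2}$ in (a) and $q=n^{-1/4}$ in (b). By Jensen's inequality, all controls have $a_x<q$ with probability at least $(1-kF(q))^m$, which is bounded away from zero. By Lemma 3.1,

$$\mathbb E\sum_x\min(a_x^2,q^2)\le kC_1q^2\,mF(q).$$

Markov's inequality now gives a constant $C$ for which $\mathbb P(Q\le Cq^2)$ is bounded away from zero. On this event the divergence $\mathrm{KL}$ is bounded, and the conditional error probabilities sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov (2009), Lemma 2.6).

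If $mF(q)\to0$, then $Q=o_P(q^2)$, and Pinsker's inequality gives the last claim. ∎

### S6. Proof of Proposition 4.1

In case (a), $F_w=F$ for every $w$.

In case (b), write $\Gamma=M^{-1}\sum_{j\ge0}(I-\Omega^*_{BB}/M)^j$. All terms are entrywise nonnegative and their norms decay geometrically. The $(w,x)$ entry vanishes when $j$ is less than the graph distance. So $\Gamma_{wx}$ lies between two exponentially decreasing functions of that distance; compare Demko, Moss and Smith (1984). As $q\to0$, the set $\{x:\Gamma_{wx}\ge q\}$ lies between balls of radii $c\log(1/q)$ and $C\log(1/q)$. Thus $F_w(q)\asymp F(q)$ uniformly in $w$.

For case (c), we combine walk expansions (Malioutov, Johnson and Willsky (2006)), branching approximations for random distances (Bhamidi, van der Hofstad and Hooghiemstra (2017)) and the exclusion of nearby cycles (Friedman (2008)).

*Step 1: walks.* A *walk* from $w$ is a sequence of bridges that never leaves a block by the port through which it has just entered. Each step contributes the bridge's $\rho$ and the correlation between the entry and exit genes of the block being left, with $w$ as the first entry gene. Write the product as $\pm e^{-\ell(\gamma)}$. Each step adds to $\ell$ an amount between two positive constants $a$ and $b$.

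Unroll the network into a tree of blocks. On that tree, covariances are products of correlations along paths. Summing over all copies of $x$ gives

$$\Gamma_{wx}=\sum_{\gamma\text{ ending in the block of }x}\pm e^{-\ell(\gamma)}R(\text{last entry gene},x).$$

The sum converges absolutely, with bounded row sums, because $(D_0-1)\rho_1<1$. The same bound holds as all $\rho$ are shrunk to zero. By continuity, the precision matrix is positive definite and well conditioned.

Let $t\to\infty$ with $e^{\kappa t}=o(N)$. Since $\kappa\ge(\log2)/b$, we have $t=O(\log N)$. Let $\mathcal L(t)$ be the set of walks whose length $\ell$ first reaches $t$ at their last step. Put

$$Y=\sum_{\gamma\in\mathcal L(t)}e^{-\kappa\ell(\gamma)},\qquad\psi(\gamma)=\min\{1,e^{t-\ell(\gamma)}\}\le e^{\kappa(t-\ell(\gamma))}.$$

Every walk has at least two one-step extensions, so the walks shorter than $t$ number at most $|\mathcal L(t)|$. The continuations of any walk have bounded total relative weight. Hence

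$$NF_w(e^{-t})\le D_0\sum_\gamma\psi(\gamma)\le C|\mathcal L(t)|\le C'e^{\kappa t}Y.\tag{9}$$

Choose $J=O(\log N)$ so that the walks in $\mathcal L(t)$ have at most $J$ steps, and the walks with more than $J$ steps have total $\psi$ at most $1/N$.

*Step 2: cycles.* Let $\mathcal E$ be the event that every ball of radius $\frac15\log_{D_0}N$ in the graph of blocks contains at most one cycle. Exploring such a ball takes $O(N^{1/5})$ pairings, and the probability that two of them close cycles is $O(N^{-6/5})$. So $\mathbb P(\mathcal E)\to1$.

Consider two walks $\gamma,\gamma'$ from $w$ with at most $J$ steps each. Let $W$ be the product of $|\rho|$ over the bridges of their union, and of $|R(o,o')|$ over its blocks of degree two other than the initial and terminal blocks. Then $e^{-\ell(\gamma)-\ell(\gamma')}\le W$. Also $e^{-\ell(\gamma')}\le W$ if $\gamma'$ uses every bridge of the union. We claim that, for $j=1,2$,

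$$\mathbb E\Big[1_{\mathcal E}\sum_{\gamma,\gamma':\ \text{union has at least }j\text{ independent cycles}}W^\kappa\Big]\le N^{-j+o(1)}.\tag{10}$$

A union with $c$ independent cycles has at most three leaves. It therefore has $O(c+1)$ blocks that are initial, terminal or of degree other than two, and it has $(\log N)^{O(c+1)}$ possible shapes.

Fix a shape and sum over its blocks and ports. By (3), a block contributing to $W$ gives a factor $P/\mathbb E|\rho|^\kappa$. Every other noninitial block gives $O(P)$, and the initial block gives $O(1)$. Each bridge gives at most $\mathbb E|\rho|^\kappa/(P-4J)$. There are $c$ more bridges than noninitial blocks, so the total is at most $C^{c+1}N^{-c}$.

On $\mathcal E$, each union carries only $(\log N)^{O(1)}$ such walks. Indeed, cut a walk into boundedly many pieces, each lying in a ball with at most one cycle. The ends of a piece and its number of steps determine it up to two choices. Summing over $c\ge j$ proves (10).

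Call a walk *simple* if its blocks are distinct. For simple walks, (10) holds without $1_{\mathcal E}$, since two blocks of the union are joined by at most $2^c$ simple walks.

*Step 3: moments.* Compare the network with the branching process in which each port is matched to an independent uniform port of a fresh copy of a block. By (3), the sums of $e^{-\kappa\ell}$ over its successive generations form a martingale. The expected sum of $e^{-2\kappa\ell}$ over generation $j$ is $O(e^{-\kappa aj})$. Stopping each line of descent at $\mathcal L(t)$ therefore shows that $Y$ has bounded second moment in this process.

A specified tree with at most $2J$ bridges and distinct blocks has the same probability in the two models, up to a factor $1+o(1)$. Together with (10), this gives $\mathbb E[1_{\mathcal E}Y^2]=O(1)$. By (9),

$$\mathbb E\big[1_{\mathcal E}F_w(e^{-t})^2\big]=O(e^{2\kappa t}/N^2).\tag{11}$$

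Let $Y_s$ be the part of $Y$ coming from simple walks. Fix $t_0$ and reveal $\mathcal L(t_0)$, which forms a tree with probability tending to one. It has $Z\ge2^{t_0/b}$ members. In the branching process, $Y$ is then a sum of $Z$ independent terms with means of order $e^{-\kappa t_0}$ and variances $O(e^{-2\kappa t_0})$.

The walks of that process that use two copies of one block contribute $O(J^2/N)$ to the mean. So $Y_s$ has the same conditional mean, up to $o(1)$. By the count in Step 2, its conditional second moment exceeds the branching value by at most $o(1)$. Chebyshev's inequality gives

$$\mathbb P(Y_s<ce^{-\kappa t_0})\le C2^{-t_0/b}+o(1).$$

Thus the number of simple walks in $\mathcal L(t)$, divided by $e^{\kappa t}$, is bounded away from zero in probability.

*Step 4: cancellation.* Call a simple $\gamma\in\mathcal L(t)$ *spoiled* if the other walks ending in its terminal block have total weight at least $e^{-\ell(\gamma)}/2$. The number of spoiled walks is at most $2e^b\sum\psi(\gamma')$, where the sum is over all simple $\gamma\in\mathcal L(t)$ and all $\gamma'\ne\gamma$ with the same terminal block. The union of such a pair contains a cycle. We bound the expected sum on $\mathcal E$ in four cases.

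- Pairs in which $\gamma'$ has more than $J$ steps contribute $O(e^{\kappa t}/N)$.
- Pairs whose union has at least two independent cycles contribute $e^{2\kappa t}N^{-2+o(1)}$, by (10).
- Pairs in which $\gamma'$ uses every bridge of the union contribute $e^{\kappa t}N^{-1+o(1)}$, by (10).
- In the remaining pairs, the union has one cycle and $\gamma'$ misses a bridge of it. So $\gamma'$ is simple, shares a prefix $\gamma_1$ and a suffix $\gamma_2$ with $\gamma$, and takes the other side of the cycle.

In the last case, closing the cycle costs a factor $O(1/N)$. By (9) in the branching process, each side of the cycle contributes $O(e^{\kappa(t-\ell(\gamma_1)-\ell(\gamma_2))})$. The expected sum of $e^{-2\kappa\ell}$ over all prefixes, or over all suffixes, is bounded. This case therefore contributes $O(e^{2\kappa t}/N)$.

All four contributions are $o(e^{\kappa t})$. Unspoiled walks end in distinct blocks, and their last entry genes satisfy $|\Gamma_{wx}|\ge e^{-t-b}/2$. Hence $Ne^{-\kappa t}F_w(e^{-t-b}/2)$ is bounded away from zero in probability.

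Conditionally on $\mathcal E$, this and (11) give $F(q)\asymp q^{-\kappa}/N$ and both requirements of balance, whenever $q\to0$ and $q^{-\kappa}=o(N)$. Finally, $F(q)\to0$ forces $q^{-\kappa}=o(N)$. Otherwise monotonicity would give a contradiction, on comparing with a sequence $q'\ge q$ for which $q'^{-\kappa}/N\to0$ more slowly than $F(q)$. ∎

### S7. Proof of Proposition 5.1

Order the types by the means of the known marker. For each pair of panel genes, consider the marginal model of that pair and the marker. It is Wu and Luo's model on at most three genes. Its parameter $\vartheta$ ranges over a compact set, on which their theorem makes the distribution function $G_\vartheta$ an injective function of $\vartheta$. We claim that

$$\|\vartheta-\vartheta'\|\le C\,\|G_\vartheta-G_{\vartheta'}\|_\infty .\tag{12}$$

If (12) fails, compactness, injectivity and continuous differentiability give a parameter and a nonzero direction in which the derivative of $G_\vartheta$ vanishes everywhere. Denote this derivative by a dot.

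The recorded log-expression of gene $g$ has subdensity $f_g(t)\Phi(-\lambda_{g0}-\lambda_{g1}t)$, where $f_g$ is a Gaussian mixture density. Writing $\varphi=\Phi'$, we obtain

$$\dot f_g(t)\,\Phi(-\lambda_{g0}-\lambda_{g1}t)=f_g(t)\,(\dot\lambda_{g0}+\dot\lambda_{g1}t)\,\varphi(\lambda_{g0}+\lambda_{g1}t).$$

If $\dot f_g\not\equiv0$, this expresses $\Phi$ as an elementary function on an interval, contrary to Liouville's theorem (Rosenlicht (1972)). So $\dot f_g\equiv0$, and $\dot\lambda_{g0}=\dot\lambda_{g1}=0$.

The subdensity of the cells with no dropout now gives $\sum_cP_c\varphi_c\equiv0$. Here $\varphi_c$ is the $c$th Gaussian density, and the polynomial $P_c$ is $\pi_c$ times the derivative of $\log(\pi_c\varphi_c)$. Distinct Gaussian densities are linearly independent over the polynomials, as their growth rates on a generic line show. Hence every $P_c$ vanishes. Its quadratic, linear and constant terms give, in turn, $\dot\Sigma_c=0$, $\dot\mu_c=0$ and $\dot\pi_c=0$. This contradiction proves (12).

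Estimate $\vartheta$ by minimizing the supremum distance to the empirical distribution function. In a fixed dimension, the latter differs from $G_\vartheta$ by more than $t$ with probability at most $Ce^{-cnt^2}$ (Kiefer and Wolfowitz (1958)). Inequality (12) and a union bound over the $p^2$ pairs complete the proof. ∎

## REFERENCES

ANANDKUMAR, A., HASSIDIM, A. and KELNER, J. (2013). Topology discovery of sparse random graphs with few participants. *Random Structures Algorithms* **43** 16–48.

ANANDKUMAR, A. and VALLUVAN, R. (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Ann. Statist.* **41** 401–435.

BHAMIDI, S., VAN DER HOFSTAD, R. and HOOGHIEMSTRA, G. (2017). Universality for first passage percolation on sparse random graphs. *Ann. Probab.* **45** 2568–2630.

BING, X., BUNEA, F., NING, Y. and WEGKAMP, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *Ann. Statist.* **48** 2055–2081.

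BOLLEN, K. A. (1989). *Structural Equations with Latent Variables*. Wiley, New York.

CHANDRASEKARAN, V., PARRILO, P. A. and WILLSKY, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* **40** 1935–1967.

CHEN, Y.-L., MINORICS, L. and JANZING, D. (2022). Correcting confounding via random selection of background variables. arXiv:2202.02150.

CHOI, M. J., TAN, V. Y. F., ANANDKUMAR, A. and WILLSKY, A. S. (2011). Learning latent tree graphical models. *J. Mach. Learn. Res.* **12** 1771–1812.

DEMKO, S., MOSS, W. F. and SMITH, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

DING, W., ISHWAR, P. and SALIGRAMA, V. (2015). Most large topic models are approximately separable. In *Information Theory and Applications Workshop*.

DONOHO, D. L. and ELAD, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA* **100** 2197–2202.

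FRIEDMAN, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195**.

GAGNON-BARTSCH, J. A. and SPEED, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* **13** 539–552.

JANßEN, A. and WAN, P. (2020). $k$-means clustering of extremes. *Electron. J. Stat.* **14** 1211–1233.

KERET, N., TAEB, A. and SHOJAIE, A. (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.

KIEFER, J. and WOLFOWITZ, J. (1958). On the deviations of the empiric distribution function of vector chance variables. *Trans. Amer. Math. Soc.* **87** 173–186.

MALIOUTOV, D. M., JOHNSON, J. K. and WILLSKY, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7** 2031–2064.

MENG, Z., ERIKSSON, B. and HERO, A. (2014). Learning latent variable Gaussian graphical models. In *International Conference on Machine Learning* 1269–1277.

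MIAO, W., GENG, Z. and TCHETGEN TCHETGEN, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105** 987–993.

PENG, C. and SHEN, X. (2026). Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010.

ROSENLICHT, M. (1972). Integration in finite terms. *Amer. Math. Monthly* **79** 963–972.

SANTOS, A., MATTA, V. and SAYED, A. H. (2020). Local tomography of large networks under the low-observability regime. *IEEE Trans. Inform. Theory* **66** 587–613.

SILVA, R., SCHEINES, R., GLYMOUR, C. and SPIRTES, P. (2006). Learning the structure of linear latent variable models. *J. Mach. Learn. Res.* **7** 191–246.

SULLIVANT, S., TALASKA, K. and DRAISMA, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* **38** 1665–1685.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

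VOVK, V., GAMMERMAN, A. and SHAFER, G. (2005). *Algorithmic Learning in a Random World*. Springer, New York.

WU, Q. and LUO, X. (2022). Estimating heterogeneous gene regulatory networks from zero-inflated single-cell expression data. *Ann. Appl. Stat.* **16** 2183–2200.
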